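# A Convex Framework for Multi-Task Structure Learning Beyond the Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral regularizers give convex methods for multi-task learning, but the structure they learn depends only on the covariance of the tasks. We replace the structure matrix by a convex function, and the trace constraint by a bound on a Gaussian exponential moment. The problem remains jointly convex. Consider $T$ linear regression tasks in a ball of known radius $B$, each with $m$ examples, standard Gaussian inputs and Gaussian noise of level $\sigma$. If $m$ is large and exceeds $(2+\varepsilon)\log N$, the method competes, up to a constant factor, with an oracle that describes each task by one of $N$ prototypes. If the distribution of the prototypes is one of $K$ arbitrary candidates, the additional error is $O(B\log K/(mT))$, plus a term exponentially small in $m$. We prove lower bounds for all convex methods with a unique solution whose regularizer is fixed in advance and symmetric in the tasks. They match the constant $2$ and, over a wide range of parameters, the rate. We also determine the worst-case price of convexity for these methods when $B/\sigma$ is large. To come within a constant factor of hierarchical Bayes on the same tasks, they need $B/\sigma$ times as many examples, up to a logarithm. The results are statistical, and we make no claim of polynomial running time.

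## 1 Introduction

Multi-task learning is most useful when there are many tasks and each has few examples. The tasks must then share some structure, and this structure has to be learned. Hierarchical Bayes can express any structure [4]. Convex regularization [1, 2] has no spurious local minima but appears far less expressive.

Argyriou, Micchelli, Pontil and Ying [2] describe the structure by a matrix $D$ and penalize each task by $w_t^\top F(D)w_t$. They characterize the spectral functions $F$ for which this is jointly convex, and they compare the method with hierarchical Bayes in experiments. The optimal $D$ is a function of the tasks' covariance, and they close by asking how far the framework extends to higher order properties of the tasks. Clusters and sparse dictionaries are typical examples. The convex clustering penalty of [13] is again spectral, and the analysis of the trace norm with scarce data [7] concerns low rank. The guarantees for sparse coding [18] and for mixtures of tasks [15] are not obtained from a convex regularizer.

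More is known for one task with a known prior. With Gaussian inputs, posterior sampling matches any estimator whose error is at the noise level, given more examples by a factor logarithmic in the signal-to-noise ratio [14]. Convex penalties can be strictly worse than the Bayes estimator [9, 22]. Penalties adapted to a set or a distribution are studied in [10, 16]. These results do not address the cost of learning the structure from other tasks.

We make three contributions. First, Sections 2–4 give a jointly convex framework that can learn an arbitrary distribution of $N$ prototypes. With Gaussian inputs it needs little more than $2\log N$ examples per task. The complexity of the class of structures enters the error divided by $mT$, with no square root. A version with unspecified constants holds for Lipschitz losses and sub-Gaussian inputs. Second, Section 5 shows that, for Gaussian inputs, both the threshold and the rate are optimal in the worst case among convex methods, in a sense defined there. Third, Section 6 compares these methods with hierarchical Bayes at a high signal-to-noise ratio $S=B^2/\sigma^2$. On the same tasks, the worst-case price in examples is $\sqrt S$ up to a logarithm. With unlimited tasks it falls to $(1+o(1))\log S$, as $S$ and the number of examples grow.

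Several ingredients are borrowed. Convex potentials that transport one measure to another are due to Brenier [8], and we construct ours by the variational method of [3]. A potential that also determines its source measure appears in the theory of moment measures [11]. Transport from the untilted Gaussian gives Fernique's functional, recently revived in [17, 23]. Recovery bounds were derived from the volume of a normal cone and isoperimetry in [10]. The new step is to tilt the Gaussian by the structure itself. This turns structure learning into density estimation, whose cost is a code length [21].

## 2 Modelling Tasks' Structure by a Convex Function

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb B$ for the ball of radius $B$ in $\mathbb R^d$. The vectors $g,g_1,g_2,\dots$ are independent with the standard Gaussian law $\gamma$. We let $\chi\in[\sqrt{m-1},\sqrt m]$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript.

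We use Gaussian concentration, the Sudakov–Fernique inequality and the Gaussian isoperimetric inequality [6, 24]. The last says that if $\gamma(E)\ge\Phi(b)$, where $\Phi$ is the normal distribution function, then the $x$-neighbourhood of $E$ has measure at least $\Phi(b+x)$.

An *environment* is a probability measure $\mu$ on $\mathbb B$. The tasks $w_1^*,\dots,w_T^*$ are drawn independently from $\mu$. Except in Section 4.4, we observe
$$y_t=X_tw_t^*+\sigma\xi_t,$$
where $X_t\in\mathbb R^{m\times d}$ and $\xi_t\in\mathbb R^m$ have independent standard Gaussian entries. As in the survey experiment of [2], we measure the root mean square test error, averaged over tasks. For a random matrix $W$ with columns $w_t$, this is
$$\operatorname{Risk}(W)=\frac1T\sum_t\mathbb E\,r_t(w_t),\qquad r_t(w)=\big(\sigma^2+|w-w_t^*|^2\big)^{1/2}.$$

Fix a parameter $s\ge1$ and put $\tau=B/s$. A *structure* is an element of
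$$\mathcal L=\big\{\psi:\mathbb R^d\to\mathbb R\ \text{ convex and $B$-Lipschitz},\ \ \mathbb E\,e^{\psi(g)/\tau}\le1\big\}.$$
Let $\Psi\subseteq\mathcal L$ be nonempty, convex and closed under pointwise limits, and let $\psi^*(w)=\sup_z\{\langle z,w\rangle-\psi(z)\}$. We minimize
$$\operatorname{Reg}(W,\psi)=\operatorname{Err}(W)+\sum_t\psi^*(w_t),\qquad \operatorname{Err}(W)=\sum_t|y_t-X_tw_t|,\tag{2.1}$$
over $W\in\mathbb R^{d\times T}$ and $\psi\in\Psi$. As in the square-root lasso [5], the residuals are not squared, so $\sigma$ need not be known. For fixed $\psi$ the tasks decouple. We write $\hat W$ for any measurable choice of minimizer, and
$$\Omega(W)=\inf_{\psi\in\Psi}\sum_t\psi^*(w_t).$$

To see the link with spectral regularization, drop the Lipschitz condition and take $\psi(z)=\frac12z^\top Dz+\frac\tau2\log\det(I-D/\tau)$, where $0\prec D\prec\tau I$. This satisfies the moment constraint with equality. As $\tau\to\infty$, its conjugate tends to $\frac12w^\top D^{-1}w+\frac12\operatorname{tr}D$, which yields the trace norm.

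Each $e^{\psi/\tau}$ is a sub-probability density with respect to $\gamma$. We measure the size of $\Psi$ by the logarithm of its Shtarkov integral [21],
$$\operatorname{Comp}(\Psi)=\log\mathbb E\sup_{\psi\in\Psi}\prod_{t=1}^Te^{\psi(g_t)/\tau}.$$
The exponent is linear in $\psi$, so *taking a closed convex hull does not change the complexity*.

## 3 Joint Convexity and Tilted Potentials

A family of closed convex penalties is jointly convex exactly when their conjugates are concave in the parameter [20, §33]. For $w^\top F(D)w$ this is the matrix concavity criterion of [2, Thm. 3.1]. In (2.1) the conjugate is the parameter itself.

**Proposition 3.1.** *Problem (2.1) is jointly convex and has a minimizer. The function $\Omega$ is closed, convex, bounded below, invariant under permutations of the columns, and infinite outside $\mathbb B^T$.*

**Proof.** The quantity $\psi^*(w)$ is a supremum of continuous linear functions of $(w,\psi)$, and it is infinite if $|w|>B$. Jensen's inequality gives $\mathbb E\psi(g)\le0$, so $\psi^*\ge-\psi(0)\ge-B\sqrt d$. Thus $\psi(0)$ is bounded on each sublevel set of $\sum_t\psi^*(w_t)$. By the Arzelà–Ascoli theorem these sets are compact, and the assertions follow. □

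Next we find the optimal structure for a given distribution of tasks. Applied to the empirical distribution of the columns of $W$, the result solves the structure step over $\mathcal L$.

**Proposition 3.2.** *Let $\nu$ give mass $p_j>0$ to distinct points $u_1,\dots,u_N\in\mathbb B$. There is a function $\psi_\nu(z)=\max_j\{\langle u_j,z\rangle-b_j\}$ such that $\gamma_\nu=e^{\psi_\nu/\tau}\gamma$ is a probability measure and, for $z\sim\gamma_\nu$, the vector $v=\nabla\psi_\nu(z)$ has law $\nu$. Moreover, almost surely*
$$\psi_\nu(z)+\psi_\nu^*(v)=\langle z,v\rangle,\tag{3.1}$$
*and $\psi_\nu$ minimizes $\mathbb E\psi^*(v)$ over $\mathcal L$.*

**Proof.** For $b\in\mathbb R^N$ let $\psi_b(z)=\max_j\{\langle u_j,z\rangle-b_j\}$ and
$$H(b)=\tau\log\mathbb Ee^{\psi_b(g)/\tau}+\sum_jp_jb_j.$$
Adding a constant to all the $b_j$ leaves $H$ unchanged. When $\min_jb_j=0$, the first term is nonnegative and the second tends to infinity with $|b|$. So $H$ has a minimizer, which we shift to make the first term zero.

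Ties in the maximum have measure zero. Hence at this minimizer
$$0=\partial H/\partial b_j=p_j-\gamma_\nu(\nabla\psi_b=u_j).$$
Equation (3.1) is the equality case of Fenchel's inequality. Finally, for $\psi\in\mathcal L$, Jensen's inequality gives $\mathbb E(\psi-\psi_\nu)(z)\le\tau\log\mathbb Ee^{\psi(g)/\tau}\le0$. Therefore
$$\mathbb E\psi^*(v)\ge\mathbb E\langle z,v\rangle-\mathbb E\psi(z)\ge\mathbb E\psi_\nu^*(v).\qquad\square$$

We call $\psi_\nu$ a *potential* of $\nu$.

## 4 Oracle Inequalities

### 4.1 A Property of the Penalty Term

Let $V$ be a random matrix, independent of the $g_t$, with finitely many values, all in the domain of $\Omega$. We say that $\Omega$ is *$(\rho,\Delta)$-adapted* to $V$ if
$$\mathbb E\sup_W\Big\{\sum_t\big[\langle g_t,w_t-v_t\rangle-\rho|w_t-v_t|\big]+\Omega(V)-\Omega(W)\Big\}\le T\Delta.\tag{4.1}$$
The number $\rho^2$ will govern the examples needed per task, and $\Delta$ the additional error.

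**Lemma 4.1.** *Let $z$ have density $e^f$ with respect to $\gamma$, where $f$ is $s$-Lipschitz. Let $J\in\{1,\dots,N\}$ have any joint law with $z$, and let $g$ be independent of $J$. If $F_1,\dots,F_N$ are $L$-Lipschitz and $\rho=\sqrt{2\log N}+4s$, then*
$$\mathbb EF_J(z)\le\mathbb E\max_{|e|\le\rho}F_J(g+e)+3Le^{-s^2/2}.$$

**Proof.** Since $\mathbb Ef(g)\le0$, concentration gives $\mathbb Ee^{qf(g)}\le e^{q^2s^2/2}$ for $q\ge1$. Suppose $\gamma(E)\le e^{-x^2/2}$ with $x\ge2s$. Hölder's inequality with $q=x/s$ gives
$$\mathbb P(z\in E)\le e^{-x^2/2+xs}\le e^{-(x-2s)^2/2}.\tag{4.2}$$

Put $b=\rho-s$. Choose quantiles $q_j$ with $\gamma(F_j\le q_j)\ge\Phi(b)$ and $\gamma(F_j\ge q_j)\ge\Phi(-b)$. For $x\ge0$, isoperimetry gives $\gamma(F_j>q_j+Lx)\le e^{-(b+x)^2/2}$. By (4.2),
$$\mathbb P\big(F_j(z)>q_j+Lx\big)\le N^{-1}e^{-s^2/2}e^{-x^2/2}.$$
Summing over $j$ and integrating in $x$, we get $\mathbb EF_J(z)\le\mathbb Eq_J+\frac32Le^{-s^2/2}$.

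Isoperimetry applied to the set $\{F_j\ge q_j\}$ gives
$$\mathbb P\Big(\max_{|e|\le\rho}F_j(g+e)<q_j-Lx\Big)\le\Phi(-s-x)\le e^{-s^2/2}e^{-x^2/2}.$$
Hence $\mathbb E\max_{|e|\le\rho}F_J(g+e)\ge\mathbb Eq_J-\frac32Le^{-s^2/2}$. □

**Proposition 4.2.** *Let the columns of $V$ be independent with a law $\nu$ supported on at most $N$ points of $\mathbb B$. If $\Psi$ contains a potential of $\nu$, then $\Omega$ is $(\rho,\Delta)$-adapted to $V$ with*
$$\rho=\sqrt{2\log N}+4s,\qquad\Delta=6Be^{-s^2/2}+\frac{B\operatorname{Comp}(\Psi)}{sT}.$$

**Proof.** Realize $v_t=\nabla\psi_\nu(z_t)$, where the $z_t\sim\gamma_\nu$ are independent of each other and of the $g_t$. In (4.1) we replace the brackets, one task at a time, by $\langle z_t,w_t-v_t\rangle$.

At step $t$, condition on the variables of the other tasks, and let $A(W)$ be the sum of their current terms. For each atom $u_j$ of $\nu$, the function
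$$F_j(z)=\inf_W\{\Omega(W)-A(W)-\langle z,w_t-u_j\rangle\}$$
is finite and $2B$-Lipschitz. Write $v_t=u_J$. Apart from the term $\Omega(V)$, the supremum is at most $-\max_{|e|\le\rho}F_J(g_t+e)$ before the replacement, and equals $-F_J(z_t)$ after it. Since $\psi_\nu/\tau$ is $s$-Lipschitz, Lemma 4.1 shows that the step costs at most $6Be^{-s^2/2}$ in expectation.

We have $\Omega(W)\ge\sum_t\langle z_t,w_t\rangle-\sup_{\psi\in\Psi}\sum_t\psi(z_t)$ and $\Omega(V)\le\sum_t\psi_\nu^*(v_t)$. By (3.1), the supremum after all the replacements is therefore at most
$$Y=\sup_{\psi\in\Psi}\sum_t\big(\psi(z_t)-\psi_\nu(z_t)\big).$$
Each $z_t$ has density $e^{\psi_\nu/\tau}$, so $\mathbb Ee^{Y/\tau}=e^{\operatorname{Comp}(\Psi)}$. Jensen's inequality gives $\mathbb EY\le\tau\operatorname{Comp}(\Psi)$. □

### 4.2 Regression with Gaussian Inputs

We need two forms of Gordon's inequality [12]. We recall the proof because the first form has an offset.

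**Lemma 4.3.** *Let $X\in\mathbb R^{m\times n}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent and standard Gaussian. Let $U\subset\mathbb R^n$ satisfy $|u|\le R$ for all $u\in U$, and let $\phi:U\to\mathbb R$ be bounded below. Then*
$$\mathbb E\inf_{u\in U}\{|Xu|+\phi(u)\}\ge\mathbb E\inf_{u\in U}\{|h||u|+\langle g,u\rangle+\phi(u)\},\tag{4.3}$$
$$\mathbb E\min_{|\alpha|=1}\sup_{u\in U}\langle\alpha,Xu\rangle\ge\mathbb E\sup_{u\in U}\langle g,u\rangle-R\chi.\tag{4.4}$$

**Proof.** Let $A,A'$ be finite Gaussian arrays with the same means. Suppose that
$$\Gamma_{ij,kl}=\operatorname{Var}(A'_{ij}-A'_{kl})-\operatorname{Var}(A_{ij}-A_{kl})$$
is nonnegative, and zero when $i=k$. The function $f(x)=-\beta^{-1}\log\sum_i(\sum_je^{\beta x_{ij}})^{-1}$ commutes with the addition of constants, and $\partial_{ij}\partial_{kl}f\ge0$ for $i\ne k$. Along the Gaussian interpolation from $A$ to $A'$ with the means held fixed, the derivative of $\mathbb Ef$ is thus $-\frac14\sum\Gamma_{ij,kl}\,\mathbb E\,\partial_{ij}\partial_{kl}f\le0$. Letting $\beta\to\infty$ gives $\mathbb E\min_i\max_jA_{ij}\ge\mathbb E\min_i\max_jA'_{ij}$.

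For (4.3), take $(i,j)=(u,\alpha)$ with $|\alpha|=1$. Compare $\langle\alpha,Xu\rangle+\phi(u)$ with $|u|\langle h,\alpha\rangle+\langle g,u\rangle+\phi(u)$. Here
$$\Gamma=(|u|-|u'|)^2+2(1-\langle\alpha,\alpha'\rangle)(|u||u'|-\langle u,u'\rangle).$$
For (4.4), take $(i,j)=(\alpha,u)$ and compare $\langle\alpha,Xu\rangle$ with $\langle g,u\rangle+R\langle h,\alpha\rangle$. Here $\Gamma=2(1-\langle\alpha,\alpha'\rangle)(R^2-\langle u,u'\rangle)$. Infinite index sets are handled by exhausting countable dense subsets of the sphere and of the graph of $\phi$. □

**Proposition 4.4.** *Let $(W^*,V)$ be independent of the inputs and the noise, and let $\Omega$ be $(\rho,\Delta)$-adapted to $V$. If $\theta=(\rho+s)/\chi<1$, then*
$$\operatorname{Risk}(\hat W)\le\frac{1+\theta}{1-\theta}\operatorname{Risk}(V)+\frac{\Delta+6Be^{-s^2/2}}{(1-\theta)\chi}.$$

**Proof.** Define
$$Y=\inf_W\Big\{\operatorname{Err}(W)+\Omega(W)-\Omega(V)+\sum_t\big[(\rho+s)|w_t-v_t|-\chi\big(r_t(w_t)-r_t(v_t)\big)\big]\Big\}.$$
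Evaluate this at $\hat W$. We have $\operatorname{Err}(\hat W)+\Omega(\hat W)-\Omega(V)\le\operatorname{Err}(V)$, and the right side has mean $\chi T\operatorname{Risk}(V)$. Also $|\hat w_t-v_t|\le r_t(\hat w_t)+r_t(v_t)$. Therefore
$$\frac{\mathbb EY}{\chi T}\le\operatorname{Risk}(V)+(1+\theta)\operatorname{Risk}(V)-(1-\theta)\operatorname{Risk}(\hat W).\tag{4.5}$$

For a lower bound, note that $y_t-X_tw_t$ is the Gaussian matrix $[X_t\ \xi_t]$ applied to the vector $(w_t^*-w_t,\sigma)$, whose length is $r_t(w_t)$. Apply (4.3) to one task at a time, conditioning on everything else and absorbing the infimum over the other columns into $\phi$. Up to centred terms that do not involve $W$, this replaces $|y_t-X_tw_t|$ by $|h_t|r_t(w_t)-\langle g_t,w_t-v_t\rangle$, and it does not increase the expectation.

Since $r_t$ is $1$-Lipschitz and $|w_t-v_t|\le2B$,
$$|h_t|r_t(w_t)-\chi\big(r_t(w_t)-r_t(v_t)\big)\ge|h_t|r_t(v_t)-s|w_t-v_t|-2B\Big(\big||h_t|-\chi\big|-s\Big)_+.$$
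By concentration, the positive part has mean at most $3e^{-s^2/2}$. The terms that still involve $W$ form the negative of the expression in (4.1). Hence
$$\mathbb EY/T\ge\chi\operatorname{Risk}(V)-6Be^{-s^2/2}-\Delta.$$
Comparing this with (4.5) proves the claim. □

An *$N$-code* for $\mu$ is a random vector $v$, jointly distributed with $w^*\sim\mu$, that takes at most $N$ values in $\mathbb B$. The nearest of $N$ prototypes is an example. A code defines an oracle $V$ through independent copies $(w_t^*,v_t)$, drawn independently of the inputs and the noise. Propositions 4.2 and 4.4 together give our main result.

**Theorem 4.5.** *Let $\mu$ be any environment, and let $v$ be any $N$-code whose law has a potential in $\Psi$. If $\theta=(\sqrt{2\log N}+5s)/\chi<1$, then*
$$\operatorname{Risk}(\hat W)\le\frac{1+\theta}{1-\theta}\operatorname{Risk}(V)+\frac B{(1-\theta)\chi}\Big(\frac{\operatorname{Comp}(\Psi)}{sT}+12e^{-s^2/2}\Big).$$
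*In particular, let $\varepsilon>0$ and $m\ge\max\{(2+\varepsilon)\log N,\,C_\varepsilon\}$. If $s$ is a suitable multiple of $\sqrt m$, depending only on $\varepsilon$, then*
$$\operatorname{Risk}(\hat W)\le C_\varepsilon\Big(\operatorname{Risk}(V)+B\,\frac{\operatorname{Comp}(\Psi)}{mT}+Be^{-c_\varepsilon m}\Big).\tag{4.6}$$

The dimension enters only through $\operatorname{Comp}(\Psi)$. The prototypes need not be separated, incoherent or of low rank.

### 4.3 Examples

**Proposition 4.6.** *(a) If $\Psi$ is the convex hull of $K$ potentials, then $\operatorname{Comp}(\Psi)\le\log K$.*

*(b) Let $\Psi_N$ be the closed convex hull of all potentials of laws with at most $N$ atoms. Then*
$$\operatorname{Comp}(\Psi_N)\le1+N(d+1)\log\big(13sNT\sqrt d\big).$$

**Proof.** For (a), bound the maximum by the sum.

For (b), let $\varphi_u$ be the density of $\mathcal N(u,I)$. For each of these potentials, $\gamma_\nu$ has a Lebesgue density $p=\max_{j\le N}c_j\varphi_{u_j}$ with $|u_j|\le s$ and $c_j\in[0,1]$. Put $\delta=1/(6NT\sqrt d)$. Round $c_j$ up to a multiple $c_j'$ of $\delta$, and round $u_j$ to a point $u_j'$ of a $\delta$-net. Then
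$$c_j\varphi_{u_j}(z)\le\bar p_j(z):=c_j'\varphi_{u_j'}(z)e^{\delta|z-u_j'|}.$$
Since $\mathbb Ee^{\delta|g|}\le1+3\delta\sqrt d$, the integrals of the two sides differ by at most $6\delta\sqrt d$. So $\bar p=\max_j\bar p_j$ dominates $p$ and has integral at most $1+1/T$.

At most $[(1+2s/\delta)^d(2+1/\delta)]^N$ functions $\bar p$ arise. Each contributes at most $(1+1/T)^T\le e$ to the Shtarkov integral. □

*Clustered tasks.* The single class $\Psi_N$ competes with the best $N$ prototypes in every environment. The complexity term in (4.6) is then $BNd/(mT)$ up to a logarithm.

For instance, let $\mu$ be uniform on the $2d$ vectors $\pm Be_i$ of an unknown orthonormal basis, so that its covariance reveals nothing. For fixed $\delta>0$, the risk is $O(\sigma+\delta B)$ with $m=O(\log d)$ and $T=O(d^2\log d)$. By contrast, suppose that any matrix $D$ is transferred to a new task. The solution then lies in the range of $F(D)^{-1}X^\top$, which has dimension at most $m$ and is independent of the task. Its mean error is at least $B(1-m/d)$.

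*Sparse coding.* Let $w^*=Au$, where the $n$ columns of $A$ are unknown points of $\mathbb B$. Let $u$ have a known law on $r$-sparse vectors with $\|u\|_1\le1$, and let $\delta\le1/2$. Round the columns to a $\delta B$-net, and round $u$ towards zero to multiples of $\delta/r$. This moves $w^*$ by at most $2\delta B$, with $K\le(3/\delta)^{dn}$ and $N\le(3nr/\delta)^r$. So one convex problem has risk $O(\sigma+\delta B)$ for every dictionary once
$$m\ge Cr\log(2n/\delta),\qquad mT\ge dn\,\delta^{-1}\log(3/\delta).$$

### 4.4 Other Losses and Inputs

The same penalty applies to the hinge, logistic and absolute losses, with no model for the labels. Now a task is a distribution $P_t$ of pairs $(x,y)$ with $\mathbb E\cosh\langle x,u\rangle\le e^{|u|^2/2}$ for all $u$. The pairs $(P_t,v_t)$ are independent and identically distributed. Given them, we draw $m$ independent examples from each $P_t$.

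Let $\ell(y,\cdot)$ be convex and $1$-Lipschitz, with $\mathbb E|\ell(y,0)|<\infty$, and put $L_t(w)=\mathbb E_{P_t}\ell(y,\langle w,x\rangle)$. We use the following result [23, Thm. 1.1]. There is an absolute constant $c_0$ such that, if $\zeta$ is centred and $\mathbb P(|\langle\zeta,u\rangle|>x)\le2e^{-x^2/2}$ for all unit $u$ and $x\ge0$, then $\mathbb Ef(\zeta)\le\mathbb Ef(c_0g)$ for every real convex function $f$.

**Theorem 4.7.** *In (2.1), take $\operatorname{Err}(W)=(2c_0\sqrt m)^{-1}\sum_{t,j}\ell(y_{tj},\langle w_t,x_{tj}\rangle)$. With $\Psi,V,\rho,\Delta$ as in Proposition 4.2,*
$$\frac1T\sum_t\mathbb E\big[L_t(\hat w_t)-L_t(v_t)\big]\le\frac{2c_0}{\sqrt m}\Big(\frac\rho T\sum_t\mathbb E|\hat w_t-v_t|+\Delta\Big).$$

**Proof.** Condition on the pairs $(P_t,v_t)$. Let $E(W)$ be $\operatorname{Err}(V)-\operatorname{Err}(W)$ minus its mean. By the optimality of $\hat W$,
$$\frac{\sqrt m}{2c_0}\sum_t\big[L_t(\hat w_t)-L_t(v_t)\big]-\rho\sum_t|\hat w_t-v_t|\le\sup_W\Big\{E(W)-\rho\sum_t|w_t-v_t|+\Omega(V)-\Omega(W)\Big\}.$$
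Symmetrization and contraction remain valid with an offset [19]. They bound the mean of the right side by the same mean with $E(W)$ replaced by $c_0^{-1}\sum_t\langle\zeta_t,w_t-v_t\rangle$. Here $\zeta_t=m^{-1/2}\sum_j\epsilon_{tj}x_{tj}$, with independent random signs $\epsilon_{tj}$.

The vector $\zeta=(\zeta_t)\in\mathbb R^{dT}$ satisfies $\mathbb Ee^{\langle\zeta,u\rangle}\le e^{|u|^2/2}$, and the supremum is convex in $\zeta$. So we may replace $\zeta_t$ by $c_0g_t$ and apply (4.1). □

## 5 Lower Bounds for Convex Regularization

We return to Gaussian regression. A *convex method* minimizes
$$\sum_t\ell_t(X_tw_t;X_t,y_t)+\Omega(W).$$
Each $\ell_t$ is real valued and convex in its first argument. The regularizer $\Omega$ is now any closed convex function chosen before the data are seen. It may depend on $m$, $T$, $\sigma$ and the family of environments. The method is *symmetric* if $\Omega$ is invariant under permutations of the columns. This holds for every regularizer that applies a shared, learned penalty to each task.

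We require the minimizer to be almost surely unique, since a rule for breaking ties could conceal any estimator. Adding a small multiple of $|W|^2$ makes the solution of (2.1) unique in $W$ and changes our upper bounds arbitrarily little.

Write $\|W\|_1=\sum_t|w_t|$.

**Lemma 5.1.** *For each $\varepsilon\in(0,1)$ there are $\eta,\kappa\in(0,1)$ such that, for all large $M$, there is a set $\mathcal A$ of $M$ unit vectors in dimension $d\le C_\varepsilon\log M$, at mutual distances at least $1$, with the following property.*

*Let $m\le2(1-\varepsilon)\log M$ and $q\le M^\kappa$. Let $\phi:\mathbb R^{d\times q}\to(-\infty,\infty]$ be convex and invariant under permutations of the columns. Let $a$ be uniform on $\mathcal A$ and independent of $X_1,\dots,X_q$. Suppose that, almost surely, $\phi(\hat W)<\infty$ and $\hat W$ is the only minimizer of $\phi$ subject to $X_tw_t=X_t\hat w_t$ for all $t$. Then*
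$$\mathbb P\big(\|\hat W-(a,0,\dots,0)\|_1>\eta\big)\ge1/8.$$

**Proof.** Choose $\delta>0$ with $9\delta+\sqrt{2\delta}\le1-\sqrt{1-\varepsilon}$. Put
$$\eta=\delta^2,\qquad\kappa=\delta^2/2,\qquad\Lambda=\sqrt{2\log M},\qquad d=\lceil4\delta^{-2}\log M\rceil.$$
By Hoeffding's inequality and a union bound, there are $M$ vectors in $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $\delta$ in absolute value. These form $\mathcal A$.

Suppose that the event $E=\{\|\hat W-(a,0,\dots,0)\|_1\le\eta\}$ has probability above $7/8$. Let $\lambda$ be a median of $\phi(\hat W)$, and let $\mathcal K=\{\phi\le\lambda\}$. For at least $3M/8$ points $a'\in\mathcal A$, the deterministic set $\mathcal K$ contains a matrix $W^{a'}$ within $\eta$ of $(a',0,\dots,0)$ in $\|\cdot\|_1$.

From these points form $J=\lceil1/\delta\rceil$ disjoint groups of size $\lfloor M/(4J)\rfloor$. Let $U$ be the set of averages of one point from each group. Then $|u|^2\le1/J+\delta\le2\delta$ on $U$. The Sudakov–Fernique inequality, applied in each group, gives $\mathbb E\max_{u\in U}\langle g,u\rangle\ge(1-\delta)\Lambda$ for large $M$.

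Let $\mathcal K'$ be the convex hull of the corresponding averages of the matrices $W^{a'}$ and of all their column permutations. Then $\mathcal K'\subseteq\mathcal K$, and $\|W\|_1\le\sqrt{2\delta}+\eta<1-\eta$ on $\mathcal K'$.

We now use (4.4), the bound $\mathbb E\|X_t\|_{\rm op}\le\sqrt d+\sqrt m$, and concentration. Except with probability $(2q+1)M^{-\delta^2}$, we have $|X_1a|\le(\sqrt{1-\varepsilon}+\delta)\Lambda$ and, for every $t$,
$$\min_{|\alpha|=1}\max_{u\in U}\langle\alpha,X_tu\rangle\ge(1-2\delta-\sqrt{2\delta})\Lambda,\qquad\eta\|X_t\|_{\rm op}\le3\delta\Lambda.$$
For large $M$, these bounds, the event $E$ and the event $\phi(\hat W)\ge\lambda$ hold together with positive probability. Fix such an outcome.

Let $\alpha_1,\dots,\alpha_q\in\mathbb R^m$ satisfy $\max_t|\alpha_t|=1$. Placing the large column at an index where $|\alpha_t|=1$, we get
$$\max_{W\in\mathcal K'}\sum_t\langle\alpha_t,X_tw_t\rangle\ge(1-5\delta-\sqrt{2\delta})\Lambda\ge(\sqrt{1-\varepsilon}+4\delta)\Lambda\ge\sum_t\langle\alpha_t,X_t\hat w_t\rangle.$$
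By separation, some $W\in\mathcal K'$ has $X_tw_t=X_t\hat w_t$ for all $t$. It satisfies $\phi(W)\le\lambda\le\phi(\hat W)$. It differs from $\hat W$, because $\|\hat W\|_1\ge1-\eta$. This contradicts uniqueness. □

**Theorem 5.2.** *The following hold for every $\sigma\ge0$.*

*(a) Let $\varepsilon\in(0,1)$ and $N\ge C_\varepsilon$. There is an environment with $N$ atoms on which every convex method with $m\le2(1-\varepsilon)\log N$ has risk at least $c_\varepsilon B$, for every $T$.*

*(b) Let $M\ge C$, $m\le\log M$ and $1\le n\le T\le M^c$. There is a family of $K=M^n$ environments, each with at most $2n$ atoms in dimension $O(\log M)$, on which every symmetric convex method has average risk at least $cBn/T$.*

**Proof.** By scaling, take $B=1$. Given a set $I$ of tasks, let $\phi$ be the infimum of $\Omega+\sum_{t\notin I}\ell_t$ over the columns outside $I$. This is a convex function of the columns in $I$, it is symmetric if $\Omega$ is, and it does not involve the data of $I$.

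A closed convex function with a unique minimizer has compact sublevel sets, so the infimum is attained wherever it is finite. Thus the columns of $\hat W$ in $I$ uniquely minimize $\phi$ among all matrices with the same predictions.

For (a), take the uniform law on $\mathcal A$ with $M=N$, and let $I=\{t\}$. Conditionally on the other tasks, Lemma 5.1 with $q=1$ gives $\mathbb E|\hat w_t-w_t^*|\ge\eta/8$.

For (b), use the lemma with $\varepsilon=1/2$, and put $\beta=\eta n/(16T)$. The environments are indexed by $(a_1,\dots,a_n)\in\mathcal A^n$, drawn uniformly. Each task picks a group $i$ uniformly. It is *large*, equal to $a_i$, with probability $n/(2T)$. Otherwise it is *small*, equal to $\beta a_i$.

With probability at least $1/4$, group $i$ has exactly one large task. Given this event, its expected number of small tasks is at most $T/n$. Condition further on the group and size of every task and on the data of the other groups, and apply the lemma with $I$ equal to group $i$. Given the event, the expected total error in the group is at least $\eta/8-\beta T/n=\eta/16$. Summing over the groups,
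$$\operatorname{Risk}(\hat W)\ge\frac{\eta n}{64T}.\tag{5.1}$$
□

Part (a) shows that the constant $2$ in Theorem 4.5 is optimal, even when the environment is known. In part (b), take $M=\lceil e^m\rceil$. Then $\log K\asymp mn$, so the lower bound is of order $B\log K/(mT)$. It matches (4.6) when $m$ is large, $m\lesssim\log K\lesssim mT$, $T\le e^{cm}$ and $\sigma\le Bn/T$. Since $Nd=O(mn)$ in this family, the term $BNd/(mT)$ for clustered tasks is also unimprovable in general, up to a logarithm.

## 6 Relation to Hierarchical Bayes

A *hierarchical model* is a distribution over environments. We draw $\mu$ from it, draw the tasks from $\mu$, and average the risk over both. Let $\operatorname{Bayes}(k,T)$ be the least risk of any estimator that knows the model and $\sigma>0$, and sees $k$ examples from each of $T$ tasks. Recall that $S=B^2/\sigma^2$.

First we turn an estimator into a code by random coding. A related bound on covering numbers appears in [14].

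**Lemma 6.1.** *Let $S\ge e$. For each $n$ there are a law $Q$ on samples of size $n$ and an integer $N_n$, with*
$$\sqrt{2\log N_n}\le\sqrt{n\log(e+eS)}+2\sqrt{\log S},$$
*such that the following holds. Let $P$ be the law of $n$ independent examples, each from some fixed task in $\mathbb B$. Let $f$ take values in an interval of length $2B$. Then independent $\omega_1,\dots,\omega_{N_n}\sim Q$ satisfy $\mathbb E\min_jf(\omega_j)\le\mathbb E_Pf+4B/S$.*

**Proof.** Under $Q$, let the inputs be standard Gaussian and the labels independent $\mathcal N(0,B^2+\sigma^2)$. Then
$$\log\frac{dP}{dQ}\le\frac n2\log(1+S)+\frac{|y|^2}{2(B^2+\sigma^2)}.$$
Put $u=\log S$ and $R=(1+S)^{n/2}\exp\big(\frac12(\sqrt n+\sqrt{2u})^2\big)$. Concentration gives $P(dP/dQ>R)\le1/S$. So every event $E$ has $Q(E)\ge p/R$, where $p=(P(E)-1/S)_+$.

Take $N_n=\lceil uR\rceil\le e^uR$, which satisfies the stated bound. The probability that every $\omega_j$ misses $E$ is at most
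$$e^{-up}\le1-p+e^{-u}\le1-P(E)+2/S.$$
Apply this to $E=\{f\le x\}$ and integrate in $x$. □

**Theorem 6.2.** *(a) Let $S\ge C$. For every hierarchical model and all $k,T\ge1$, if $m\ge Ck\sqrt S\log S$, then some instance of (2.1) has risk at most $4\operatorname{Bayes}(k,T)$ on $T$ tasks.*

*(b) Let $L\ge1$, $S\ge C_L$ and $k\ge\log S$. There are a hierarchical model and a number $T$ such that every symmetric convex method with $m\le ck\sqrt S/L$ has risk at least $L\operatorname{Bayes}(k,T)$ on $T$ tasks.*

**Proof.** (a) Let $b(\omega,\omega')\in\mathbb B$ be the Bayes estimator of one task, from its own sample $\omega$ and the samples $\omega'$ of the other tasks. Given $\mu$, the other tasks are independent of this one.

We apply Lemma 6.1 twice. First, for fixed $\mu$, we apply it to the risk of $b(\cdot,\omega')$ on $\mu$, as a function of $\omega'$. This uses $K=N_{k(T-1)}$ draws $\omega_i'$, or $K=1$ if $T=1$. Second, for the best $\omega_i'$ and a fixed task, we apply it to the test error as a function of $\omega$, with $N=N_k$ draws $\omega_j$.

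Fixing a good outcome of all the draws, we obtain points $u_{ij}=b(\omega_j,\omega_i')$. Let $V$ be the oracle that picks the best $i$ for $\mu$ and then the best $j$ for each task. It satisfies
$$\operatorname{Risk}(V)\le\operatorname{Bayes}(k,T)+8B/S.$$
Its values lie in the set $\mathcal C=\bigcup_i\{u_{i1},\dots,u_{iN}\}^T$, and $\log|\mathcal C|\le CkT\log S$.

Let $\Psi$ be the convex hull of the functions
$$\psi_i(z)=\max_j\Big\{\langle u_{ij},z\rangle-\frac{|u_{ij}|^2}{2\tau}\Big\}-\tau\log N,$$
which belong to $\mathcal L$. Let $G$ have columns $g_t$ and put $Z=G+V/\tau$. Since $|v_t|/\tau\le s$, the brackets in (4.1) with $\rho=s$ sum to at most $\langle Z,W-V\rangle$. Furthermore,
$$\Omega(V)\le\frac{|V|^2}{2\tau}+T\tau\log N,\qquad\Omega(W)\ge\langle Z,W\rangle-\max_i\sum_t\psi_i(z_t).$$
So the supremum in (4.1) is at most
$$\max_{V'\in\mathcal C}\Big\{\langle G,V'-V\rangle-\frac{|V'-V|^2}{2\tau}\Big\}.$$
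Each expression $Y$ in this maximum has $\mathbb Ee^{Y/\tau}=1$, so the maximum has mean at most $\tau\log|\mathcal C|$. Proposition 4.4 with $s=\chi/4$ and $\theta=1/2$ now gives
$$\operatorname{Risk}(\hat W)\le3\operatorname{Bayes}(k,T)+\frac{24B}S+\frac{CBk\log S}m.$$
Under the hypotheses, the last two terms sum to at most $\sigma\le\operatorname{Bayes}(k,T)$.

(b) Take $B=1$ and the model of Theorem 5.2(b), with
$$n=1,\qquad T=\Big\lfloor\frac{\eta}{128L\sigma}\Big\rfloor,\qquad M=2^{(k-1)T}.$$
For large $S$ the conditions on $M$ and $T$ hold, and $\log M\ge ck\sqrt S/L$. By (5.1), every symmetric convex method with $m\le\log M$ has risk at least $2L\sigma$. It remains to show that $\operatorname{Bayes}(k,T)\le2\sigma$.

Use least squares over the $M2^T$ possible task matrices. A fixed matrix $W$ fits at least as well as $W^*$ with probability at most
$$\mathbb E\exp\Big(-\sum_t\frac{|X_t(w_t-w_t^*)|^2}{8\sigma^2}\Big)=\prod_t\Big(1+\frac{|w_t-w_t^*|^2}{4\sigma^2}\Big)^{-k/2}.\tag{6.1}$$
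Distinct possible tasks are at distance at least $\beta\ge8\sigma$, so each wrong column contributes a factor of at most $4^{-k}$. Hence the wrong $a_1$ is chosen with probability at most $M2^T4^{-kT}=2^{-kT}$. The probability that $a_1$ is right and a given task has the wrong size is at most $4^{-k}$. The risk is therefore at most $\sigma+4\cdot2^{-k}\le2\sigma$. □

The task matrix in part (b) has rank one. Hierarchical Bayes learns its direction from many weak tasks and transfers it to a strong task, which no symmetric convex method can do with so few examples. The polynomial price disappears when tasks are plentiful. Let $\operatorname{Bayes}_\mu(k)$ be the least risk from $k$ examples when $\mu$ itself is known.

**Corollary 6.3.** *Fix $A>0$ and let $k,S\to\infty$.*

*(a) If $A>1$ and $m\ge Ak\log S$, then one instance of (2.1) satisfies*
$$\limsup_{T\to\infty}\operatorname{Risk}(\hat W)\le\Big(\frac{\sqrt A+1}{\sqrt A-1}+o(1)\Big)\operatorname{Bayes}_\mu(k)$$
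*uniformly over all environments $\mu$.*

*(b) If $A<1$ and $m\le Ak\log S$, there is an environment with $\operatorname{Bayes}_\mu(k)\le2\sigma$ on which every convex method has risk at least $c_AB$, for every $T$.*

**Proof.** (a) By Lemma 6.1, every $\mu$ has an $N_k$-code of risk at most $\operatorname{Bayes}_\mu(k)+4B/S$. Apply Theorem 4.5 with the class $\Psi_{N_k}$ and $s=\sqrt{2\log S}$. Then $\theta\le A^{-1/2}+o(1)$ and $Be^{-s^2/2}=B/S=o(\sigma)$. By Proposition 4.6, the complexity term vanishes as $T\to\infty$.

(b) Use Theorem 5.2(a) with $\varepsilon=(1-A)/2$ and $N=\lfloor(S/4)^{(k-2)/2}\rfloor$. By (6.1), least squares on a single task errs with probability at most $N(1+S/4)^{-k/2}\le4/S$. So $\operatorname{Bayes}_\mu(k)\le\sigma+8B/S\le2\sigma$. □

## 7 Conclusion

Joint convexity does not confine structure learning to the covariance of the tasks. For bounded regression tasks with Gaussian inputs, a convex function under an exponential moment constraint can learn any distribution of $N$ prototypes from little more than $2\log N$ examples per task. Choosing among $K$ such distributions costs an error of order $B\log K/(mT)$. In the ranges stated in Section 5, no symmetric convex method improves either quantity in the worst case.

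Three questions remain. Our classes of structures are large, and we have no polynomial time algorithm for optimizing over them. The two parts of Theorem 6.2 differ by a factor $\log S$. Finally, the lower bounds do not cover regularizers that depend on the data, such as those produced by a sequence of reweighted convex problems.
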